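\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\npred}{\mathrm{npred}}
\newcommand{\tpred}{\mathrm{tpred}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Global Convergence Proof for an Adaptive Cubic Regularisation Interior-Point Algorithm with General Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior-point methods reduce inequality constrained optimization to a sequence of barrier problems. The algorithm ARCBIP of Pei, Guo and Zhu solves these problems by adaptive cubic regularisation with composite steps. We give a short, self-contained proof of its global convergence theorem. The update of the regularisation parameter is analyzed only once, in a lemma showing that every late iterate is close to one where the normalised predicted reduction is small. The feasibility and optimality limits both follow by continuity. The assumptions on the problem are the original ones, so rank deficiency and unbounded iterates are allowed. Read literally, the original theorem is false: its proof relies on five conventions that differ from, or are missing in, the printed description. We state them explicitly and show by examples that none can be dropped.

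\medskip\noindent
\textbf{Keywords:} Nonlinear constrained optimization, Interior-point method, Adaptive regularisation using cubics, Global convergence
\end{abstract}

\section{Introduction}

Inequality constraints describe limits on resources and designs in many applied models. We consider the problem
\begin{equation}\label{ori}
\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\ \ g(x)\le 0,
\end{equation}
where $f:\R^n\to\R$ and $g:\R^n\to\R^m$ are continuously differentiable.

Interior-point methods are a standard tool for \eqref{ori}. Byrd, Gilbert and Nocedal \cite{BGN} combined them with composite-step trust-region methods. They proved that their algorithm approaches a stationary point of the infeasibility, a point failing the linear independence constraint qualification (LICQ), or a KKT point. Curtis et al.\ \cite{CSW} developed a line-search method with inexact steps, and Fang et al.\ \cite{Fang} treated stochastic objectives. Pei et al.\ \cite{SODIPA} studied the complexity of a second-order method under a uniform rank assumption.

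Adaptive regularisation using cubics (ARC) is due to Cartis, Gould and Toint \cite{CGT}. Toint \cite{Toint} placed ARC and trust-region methods in one convergence theory, and Dimou and O'Neill \cite{DO} recently applied cubic regularisation to equality constraints. For \eqref{ori}, Pei, Guo and Zhu \cite{PGZ} proposed ARCBIP, an ARC counterpart of the method in \cite{BGN}. Their main result \cite[Theorem 3]{PGZ} lists the same three outcomes. Its proof, the only one we know, follows \cite{BGN}. It uses twelve lemmas and two separate arguments that the iterates must leave a ball, one for feasibility and one for optimality.

Here we prove this theorem, together with Theorems 1 and 2 of \cite{PGZ}, by a shorter route. There are three simplifications. First, Lemma~\ref{key} deals with the regularisation parameter before any criticality measure is chosen. It replaces both ball arguments, the uniform bound on the model error, and the case analysis showing that a step is eventually accepted. Second, a shift of the penalty parameter gives a potential that is monotone before the slacks are known to be bounded, so their boundedness comes for free. Third, each Cauchy estimate follows from one trial step, without solving any scalar equation. No result from the literature is used in the proofs.

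Several ingredients are borrowed. From \cite{BGN} we take the division of the merit function by the penalty parameter, the slack reset, the way of bounding the penalty parameter (Lemma~\ref{penalty}) and then the slacks from below, and the passage to KKT points. The step bound adapts one in \cite{CGT}, and we view the regularisation parameter as defining a radius, as in \cite{Toint}. The two halves of Lemma~\ref{key} descend from the trust-region arguments of Powell \cite{Powell} and Thomas \cite{Thomas}, with a square-root tolerance as in Ekeland's principle \cite{Ekeland}. Our contribution is to apply them once, to the normalised predicted reduction itself.

The theorem cannot be proved exactly as printed in \cite{PGZ}, because in that form it has counterexamples. Remark~\ref{conv} lists the conventions on which the original proof relies, and we prove the theorem under them.

Section 2 recalls ARCBIP and Section 3 proves its convergence. Section 4 gives the counterexamples, which play no part in the proof. Section 5 concludes, and Appendix A contains the proofs of the lemmas.

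We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $(u;v)$ for vertical stacking and $\sigma_{\min}(\cdot)$ for the smallest singular value. A superscript $(i)$ selects a component or a column, and $u^+:=\max\{u,0\}$ componentwise. The relation $a_k\lesssim b_k$ means $a_k\le Cb_k$ with $C>0$ independent of $k$.

\section{ARCBIP for Nonlinear Inequality Constrained Optimization}

For $\mu>0$ and $z=(x;y)$ with $y>0$, the barrier problem is
\[
\underset{z}{\text{minimize}}\ \ \varphi(z):=f(x)-\mu\sum_{i=1}^m\ln y^{(i)}
\qquad\text{subject to}\ \ c(z):=g(x)+y=0 .
\]
Let $A(x):=(\nabla g^{(1)}(x),\dots,\nabla g^{(m)}(x))$ and $Y:=\diag(y)$. A subscript $k$ denotes evaluation at the iterate $z_k$. Work on a barrier problem stops when, for a multiplier estimate $\lambda_k$,
\begin{subequations}\label{test}
\begin{align}
\|c_k\|&\le a\mu,\label{testa}\\
\|\nabla f_k+A_k\lambda_k\|&\le a\mu,\label{testb}\\
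\|Y_k\lambda_k-\mu e\|&\le a\mu.\label{testc}
\end{align}
\end{subequations}

\subsection{Solving Barrier Problems}

Let $B_k$ be a symmetric Hessian approximation, $\sigma_k>0$ the regularisation parameter, and
\[
D_k:=\diag(I,Y_k^{-1}),\quad J_k:=(A_k^T\ \ Y_k),\quad q_k:=(\nabla f_k;-\mu e),\quad H_k:=\diag(B_k,\mu I).
\]
We describe the trial step $d_k=(d_x;d_y)$ through its scaled form $s_k:=D_kd_k=u_k+v_k$. The parts $u_k$ and $v_k$ are the normal and tangential steps of \cite{PGZ} multiplied by $D_k$. Fix $\xi,\tau\in(0,1)$ and $\gamma_n,\gamma_t>0$.

\subsubsection{Computation of Normal Step}

Put $T_k(u):=\sigma_k\|u\|^3/(3\xi^3)$. The normal step $u_k$ is a feasible point of
\begin{equation}\label{normal}
\underset{u}{\text{minimize}}\ \ \tfrac12\|c_k+J_ku\|^2+T_k(u)\qquad\text{subject to}\ \ u_y\ge-\xi\tau e .
\end{equation}
Its quality is measured by $\npred_k(u):=\|c_k\|-\|c_k+J_ku\|-T_k(u)$, and two conditions are imposed.

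\smallskip\noindent
(a) \emph{Range Space Condition.} If \eqref{normal} has a solution in the range of $J_k^T$, then $u_k$ lies in that range.

\smallskip\noindent
(b) \emph{Normal Cauchy Decrease Condition.} $\npred_k(u_k)\ge\gamma_n\npred_k(u)$ for every feasible $u=-\alpha J_k^Tc_k$ with $\alpha\ge0$.

\subsubsection{Computation of Tangential Step}

Call $v$ feasible if $J_kv=0$ and $(u_k+v)_y\ge-\tau e$. Let the columns of $N_k$ be a basis of the null space of $(A_k^T\ \ I)$, so that $J_kD_kN_k=0$. Put
\[
\tpred_k(v):=-(q_k+H_ku_k)^Tv-\tfrac12v^TH_kv-\tfrac13\sigma_k\|v\|^3,\qquad
p_k:=-(D_kN_k)^T(q_k+H_ku_k).
\]
The tangential step $v_k$ is feasible and meets one condition.

\smallskip\noindent
(c) \emph{Tangential Cauchy Decrease Condition.} $\tpred_k(v_k)\ge\gamma_t\tpred_k(v)$ for every feasible $v=\beta D_kN_kp_k$ with $\beta\ge0$.

\smallskip
From now on $\npred_k$, $T_k$ and $\tpred_k$ without argument are evaluated at $u_k$ and $v_k$. The choices $\alpha=\beta=0$ give $\npred_k\ge0$ and $\tpred_k\ge0$.

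\subsubsection{Merit Function}

The merit function is $\phi(z;\nu):=\varphi(z)+\nu\|c(z)\|$. With $M_k:=q_k^Ts_k+\frac12s_k^TH_ks_k+\frac13\sigma_k\|s_k\|^3$, its actual and predicted reductions are
\begin{align*}
\ared_k&:=\phi(z_k;\nu_k)-\phi(z_k+d_k;\nu_k),\\
\pred_k&:=-M_k+\nu_k(\|c_k\|-\|c_k+J_ks_k\|)=-M_k+\nu_k(\npred_k+T_k).
\end{align*}

\subsection{Description of the Algorithm}

Fix $\delta\in(0,1)$ and put $K_k:=\frac13\sigma_k(\|s_k\|^3-\|v_k\|^3)$. If $u_k\ne0$, let
\begin{equation}\label{nutilde}
\tilde\nu_k:=\max\left\{\frac{M_k}{(1-\delta)\npred_k+T_k},\ \frac{K_k}{\frac12\npred_k+T_k}\right\},
\end{equation}
which is \cite[(48)]{PGZ} in our notation. If $u_k=0$, then $\pred_k=\tpred_k$, and we let $\tilde\nu_k:=0$. In both cases $\nu_k\ge\tilde\nu_k$ implies
\begin{equation}\label{predn}
\pred_k\ge\delta\nu_k\npred_k\ge0 .
\end{equation}
The multiplier $\lambda_k$ minimizes $\|q_k+J_k^T\lambda\|$, except that each nonpositive component is then replaced by $\min\{10^{-3},\mu/y_k^{(i)}\}$. Algorithm~\ref{alg} is ARCBIP with final tolerance zero.

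\begin{algorithm}[H]
\caption{ARCBIP}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$; $y_0>0$; $\nu_{-1},a>0$; $\sigma_0\ge\underline\sigma>0$; $0<\eta_1\le\eta_2<1$; $0<\gamma_3<1<\gamma_1<\gamma_2$; a rule producing positive barrier parameters $\mu_j\to0$. Set $k=0$.
\For{$j=0,1,2,\dots$}
\While{\eqref{test} fails for $\mu=\mu_j$}
\State \textbf{Step 1.} Choose a feasible $u_k$ satisfying (a) and (b).
\State \textbf{Step 2.} Choose a feasible $v_k$ satisfying (c).
\State \textbf{Step 3.} Set $\nu_k=\nu_{k-1}$ if $\tilde\nu_k\le\nu_{k-1}$, and $\nu_k=\max\{\tilde\nu_k,1.5\nu_{k-1}\}$ otherwise.
\State \textbf{Step 4.} Set $z_{k+1}=z_k+d_k$ if $\ared_k\ge\eta_1\pred_k$, and $z_{k+1}=z_k$ otherwise.
\State \textbf{Step 5.} Choose
\[
\sigma_{k+1}\in\begin{cases}
[\max\{\underline\sigma,\gamma_3\sigma_k\},\sigma_k]&\text{if }\ared_k\ge\eta_2\pred_k,\\
[\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\pred_k\le\ared_k<\eta_2\pred_k,\\
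[\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{otherwise.}
\end{cases}
\]
\State \textbf{Step 6.} Increase $k$ by one.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

We also allow the variant with the \emph{slack reset} of \cite{BGN}, which replaces $y$ by $\max\{y,-g(x)\}$ at the starting point and after each accepted step. The reset increases neither $\varphi$ nor $\|c\|$, and it ensures $c_k\ge0$.

A pair $(\bar g,\bar A)$ \emph{fails LICQ} if the columns $\bar A^{(i)}$ with $\bar g^{(i)}\ge0$ are linearly dependent.

\begin{remark}\label{conv}
At five points we follow what the proofs in \cite{PGZ} require rather than what is printed there.
\begin{itemize}
\item[(C1)] The printed form of (b) uses only the $\alpha$ that minimizes the objective of \eqref{normal} along the ray. The derivations of \cite[(28) and Lemma 2]{PGZ} treat this $\alpha$ as the maximizer of $\npred_k$, and that is our (b). The two differ, and an exact solution of \eqref{normal} need not satisfy (b). We use (b) only through $\npred_k\ge0$ and \eqref{cauchyn} below, which are implied by the two cited inequalities.
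\item[(C2)] Formula \cite[(50)]{PGZ} attaches to $z_{k+1}$ the multiplier computed at $z_k$. We test each point with its own multiplier, as in the later paper \cite{SODIPA}.
\item[(C3)] The proof of \cite[Theorem 3]{PGZ} takes $0<\mu_j\to0$ for granted. The printed rule is
\begin{equation}\label{murule}
\mu_{j+1}=0.1\min\Big\{0.05\,\frac{1-\varpi}{\varpi},\,2\Big\}\frac{y_k^T\lambda_k}{m},\qquad
\varpi=\frac{\min_iy_k^{(i)}\lambda_k^{(i)}}{y_k^T\lambda_k/m}.
\end{equation}
By \eqref{testc} it gives $\mu_{j+1}\le0.2(1+a/\sqrt m)\mu_j$. So it is covered whenever $a<4\sqrt m$ and its values are positive.
\item[(C4)] The printed algorithm has no reset, yet the same proof uses $g_k^+\le g_k+y_k$, that is, $c_k\ge0$. We analyze both variants. Only the last assertion of Theorem~\ref{main}(I) needs a sign condition.
\item[(C5)] The printed definition of LICQ counts only the indices with $\bar g^{(i)}=0$. Its failure is invoked only at feasible limit points \cite[Remark 1(ii)]{PGZ}, where the two definitions agree.
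\end{itemize}
\end{remark}

\section{Global Convergence of ARCBIP}

In Subsections 3.1--3.3 the parameter $\mu$ is fixed and the test \eqref{test} is ignored. Steps 1--6 then generate an infinite sequence, which we number from $k=0$. The following assumptions from \cite{PGZ} are in force throughout.

\medskip\noindent
\textbf{(AS1)} $\nabla f$, $g$ and $A$ are Lipschitz continuous on an open convex set that contains every $x_k$.

\smallskip\noindent
\textbf{(AS2)} $\{f_k\}$ is bounded below, and $\{\nabla f_k\}$, $\{g_k\}$, $\{A_k\}$, $\{B_k\}$ are bounded.

\smallskip\noindent
\textbf{(AS3)} $\|N_k\|\le\gamma_N$ and $\sigma_{\min}(N_k)\ge\gamma_N^{-1}$ for a constant $\gamma_N>0$.

\subsection{Preliminary Results}

Let $\cS$ be the set of iterations whose step is accepted. Define the \emph{radius} and the \emph{normalised predicted reduction} by
\[
r_k:=\sigma_k^{-1/2}\le\underline\sigma^{-1/2},\qquad \pi_k:=\frac{\pred_k}{\nu_kr_k}\ge0 .
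\]

\begin{lemma}\label{potential}
The sequence $\{y_k\}$ is bounded, and $\sum_{k\in\cS}\pi_kr_k<\infty$. If $\{\nu_k\}$ is bounded, then so is $\{Y_k^{-1}\}$.
\end{lemma}

See Appendix~\ref{A1} for the proof. Thus $c_k$, $J_k$, $q_k$, $H_k$ and $r_k$ are bounded, and we use this freely. The next two lemmas, proved in Appendices~\ref{A2} and~\ref{A3}, concern a single iteration.

\begin{lemma}\label{steps}
We have $\|u_k\|+\|v_k\|\lesssim r_k$ and $\|z_{k+1}-z_k\|\lesssim r_k$.
\end{lemma}

\begin{lemma}\label{cauchy}
Let $b_k:=\|J_k^Tc_k\|/\|c_k\|$, with $b_k:=0$ if $c_k=0$. Then
\begin{equation}\label{cauchyn}
b_k^2\min\{r_k,\|c_k\|\}\lesssim\npred_k .
\end{equation}
If $\{Y_k^{-1}\}$ is bounded, then also $r_k\|p_k\|^2\lesssim\tpred_k$.
\end{lemma}

The following lemma, proved in Appendix~\ref{A4}, is the centre of the argument. Apart from the bound $\sigma_k\ge\underline\sigma$, Step 5 is used nowhere else.

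\begin{lemma}\label{key}
There are indices $l(k)\ge k$ such that $\pi_{l(k)}\to0$ and $z_{l(k)}-z_k\to0$ as $k\to\infty$.
\end{lemma}

\subsection{Feasibility of ARCBIP}

\begin{theorem}\label{feas}
Under (AS1)--(AS3), $J_k^Tc_k=(A_kc_k;Y_kc_k)\to0$.
\end{theorem}

\begin{proof}
By boundedness, $r_k\|c_k\|^2\lesssim\min\{r_k,\|c_k\|\}$. Hence \eqref{cauchyn} and \eqref{predn} give
\[
\|J_k^Tc_k\|^2\lesssim\npred_k/r_k\lesssim\pi_k .
\]
On the set of iterates, $J$ and $c$ are bounded Lipschitz functions of $z$. Therefore
\[
\|J_k^Tc_k\|\lesssim\sqrt{\pi_{l(k)}}+\|z_{l(k)}-z_k\|,
\]
which tends to zero by Lemma~\ref{key}.
\end{proof}

\subsection{Global Analysis of Barrier Problem in ARCBIP}

When $J_k$ has uniformly full rank, the predicted reduction also controls the tangential reduction. This is proved in Appendix~\ref{A5}.

\begin{lemma}\label{penalty}
Suppose that $\inf_k\sigma_{\min}(J_k)>0$. Then $c_k\to0$, $u_k\to0$, $\{\nu_k\}$ is eventually constant, and $\tpred_k\lesssim\pred_k$ for large $k$.
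\end{lemma}

\begin{theorem}\label{opt}
Suppose that (AS1)--(AS3) hold and $\inf_k\sigma_{\min}(J_k)>0$. Then
\[
h_k:=\nabla f_k+\mu A_kY_k^{-1}e\to0,
\]
and \eqref{test} holds for all large $k$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{penalty} and~\ref{potential}, $\{\nu_k\}$ and $\{Y_k^{-1}\}$ are bounded. So Lemmas~\ref{cauchy} and~\ref{penalty} give $\|p_k\|^2\lesssim\pi_k$ for large $k$.

Let $N_x$ be the upper $n\times n$ block of $N_k$. Then $N_k=(I;-A_k^T)N_x$, so $\sigma_{\min}(N_x)$ is bounded away from zero by (AS2) and (AS3), and
\[
p_k=-N_x^Th_k-(D_kN_k)^TH_ku_k .
\]
Thus $\|h_k\|\lesssim\sqrt{\pi_k}+\|u_k\|$ for large $k$. Since $h$ is a Lipschitz function of $z$ on the set of iterates,
\[
\|h_k\|\lesssim\sqrt{\pi_{l(k)}}+\|u_{l(k)}\|+\|z_{l(k)}-z_k\|\to0 .
\]

Next, $q_k+J_k^T(\mu Y_k^{-1}e)=(h_k;0)$. The minimizer $\lambda$ of $\|q_k+J_k^T\lambda\|$ therefore satisfies
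\[
\|\nabla f_k+A_k\lambda\|^2+\|Y_k\lambda-\mu e\|^2\le\|h_k\|^2 .
\]
Once $\|h_k\|<\mu$, this forces $\lambda>0$, and so $\lambda_k=\lambda$. As $c_k\to0$, all three residuals in \eqref{test} tend to zero.
\end{proof}

\subsection{Convergence Results of ARCBIP}

We now restore the test \eqref{test} and the outer loop.

\begin{theorem}\label{main}
Let $\{z_k\}$ be generated by Algorithm~\ref{alg}, with or without the slack reset, and let (AS1)--(AS3) hold for each barrier problem. Then exactly one of the following occurs.
\begin{itemize}
\item[\rm(I)] For some $\mu_j$ the test \eqref{test} is never passed. Then $\nu_k\to\infty$, $A_kc_k\to0$ and $Y_kc_k\to0$. If all limit points of $\{c_k\}$ are nonnegative, which is automatic when the reset is used or when $c_k\to0$, then $A_kg_k^+\to0$ and $\{(g_k,A_k)\}$ has a limit point that fails LICQ.
\item[\rm(II)] For every $j$ the test is passed at some iterate $z_{k_j}$. Then every limit point $\hat x$ of $\{x_{k_j}\}$ is feasible. If LICQ holds at $\hat x$, there is $\hat\lambda\in\R^m$ with
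\[
\nabla f(\hat x)+A(\hat x)\hat\lambda=0,\qquad g(\hat x)\le0,\qquad\hat\lambda\ge0,\qquad g(\hat x)^T\hat\lambda=0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We use one fact in both cases. If $\bar y=(-\bar g)^+$, then $(\bar g,\bar A)$ fails LICQ exactly when $(\bar A^T\ \ \bar Y)$ has dependent rows. Indeed, $\bar Yw=0$ says that $w$ is supported on the indices with $\bar g^{(i)}\ge0$.

(I) Theorem~\ref{feas} gives $A_kc_k\to0$ and $Y_kc_k\to0$. We have $\sigma_{\min}(J_k)\ge\min_iy_k^{(i)}>0$, while $\inf_k\sigma_{\min}(J_k)=0$ by Theorem~\ref{opt}. So $\sigma_{\min}(J_k)\to0$ along a subsequence, $\{Y_k^{-1}\}$ is unbounded, and $\nu_k\to\infty$ by Lemma~\ref{potential}.

Now assume the sign condition. Let $(\bar g,\bar A,\bar y)$ be any limit point of the bounded sequence $\{(g_k,A_k,y_k)\}$, and put $\bar c:=\bar g+\bar y$. From $\bar c\ge0$, $\bar y\ge0$ and $\bar Y\bar c=0$ we get $\bar c=\bar g^+$ and $\bar y=(-\bar g)^+$. Thus $\bar A\bar g^+=\bar A\bar c=0$ at every limit point, so $A_kg_k^+\to0$. A limit point of the subsequence above has $\sigma_{\min}((\bar A^T\ \ \bar Y))=0$, so it fails LICQ.

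(II) Take limits along indices $k=k_j$ for which $x_k\to\hat x$. Since $\mu_j\to0$, the test \eqref{test} gives
\[
y_k\to\hat y:=-g(\hat x),\qquad J_k^T\lambda_k\to-(\nabla f(\hat x);0).
\]
In particular $g(\hat x)\le0$. Under LICQ, the limit $\hat J=(A(\hat x)^T\ \ \hat Y)$ of $J_k$ has independent rows. Hence the positive vectors $\lambda_k=(J_kJ_k^T)^{-1}J_k(J_k^T\lambda_k)$ converge to some $\hat\lambda\ge0$. The equation $\hat J^T\hat\lambda=-(\nabla f(\hat x);0)$ gives the two remaining conditions.
\end{proof}

\begin{remark}
In \cite[Theorem 3(I)]{PGZ}, the limit $A_kg_k^+\to0$ is attached to the failure of \eqref{testa}, and the loss of LICQ to the failure of \eqref{testb}. Here both conclusions hold whichever inequality keeps the inner loop running.
\end{remark}

\section{Examples}

The following runs show that none of (C1)--(C5) can be dropped. Each satisfies (AS1)--(AS3), with orthonormal $N_k$ and $\xi=\tau=\frac12$.

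\begin{example}[(C1) and (C2)]
Let $n=2$, $m=1$, $\mu=1$, $a=\frac14$ and $g(x)=\kappa-x^{(1)}$, so that LICQ holds everywhere. Let $f$ be smooth and equal to $\ln x^{(1)}+\frac12(x^{(2)})^2$ for $x^{(1)}>\frac12$. Let $x_k^{(1)}=y_k$ alternate between $1$ and $2$, and let $x_k^{(2)}=2^{-k}$. Then $c_k=\kappa$, the steps are tangential with $u_k=0$, and $\ared_k=\frac38\,4^{-k}$.

Keep $\sigma_k=\sigma$ and take $B_k=\diag(\omega_k,1)$. Since $|d_x^{(1)}|=1$, a bounded choice of $\omega_k$ makes $\pred_k=\tpred_k=\ared_k$. As $h_k=(0;2^{-k})$, the ray in (c) moves only $x^{(2)}$, and on it $\tpred_k(v)\le\frac12\,4^{-k}$. So (c) holds with $\gamma_t=\frac34$, and Steps 4 and 5 are respected.

Take $\kappa=4$ and $\sigma$ large. The minimizer $u$ of \eqref{normal} along the ray in (b) has a small length $\ell$, with $\sigma\ell^2/\xi^3=\|J_k\|(4-\|J_k\|\ell)$. Hence $\npred_k(u)=\frac13\|J_k\|\ell\,(\|J_k\|\ell-1)<0$, and the printed form of (b) admits $u_k=0$. Then \eqref{testa} never holds, yet $\|A_kg_k^+\|\ge2$.

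Take instead $\kappa=0$, so that our (b) holds. The least-squares multiplier at $z_k$ is $1/y_k$. If $1/y_{k-1}$ is used in its place, the first component of $\nabla f_k+A_k\lambda_k$ is $\pm\frac12$. Then \eqref{testb} never holds, although LICQ does.
\end{example}

\begin{example}[(C3)]
Let $n=m=2$, $f(x)=0.8x^{(1)}-18.8x^{(2)}$, $g(x)=x$, $x_0=-e$, $y_0=e$, $\mu_0=1$ and $a=9$. Then $\lambda_0=(0.1;9.9)$, and the residuals in \eqref{test} are $0$, $\sqrt{80.02}$ and $\sqrt{80.02}$. The test is passed, and \eqref{murule} returns $\mu_1=1$. So every outer iteration ends at $x_0$, which satisfies LICQ and is not a KKT point.
\end{example}

\begin{example}[(C4) and (C5)]
Let $n=2$, $m=3$, $f(x)=x^{(1)}+x^{(2)}$ and $g(x)=\bar g+x^{(1)}w$, where $w=(1;1;-2)$ and $\bar g$ is $(3;-1;1)$ or $e/100$. In both cases $w^T\bar g=w^Te=0$ and $e^T\bar g\ge0.9\|\bar g\|$. Take $\sigma_k=\mu=\frac1{32}$, $a=1$ and $B_k=0$. For small $\zeta_0>0$, put $\zeta_{k+1}=\zeta_k-\zeta_k^{3/2}$ and
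\[
x_k=(0;\zeta_k),\quad y_k=\zeta_ke,\quad u_k=(0;0;-\zeta_k^{1/2}e),\quad v_k=(0;-\zeta_k^{3/2};0).
\]

We check that this is a run without reset. Condition (a) holds because $u_k=-\zeta_k^{-1/2}J_k^Te$. Since $J_k^Tc_k=(0;0;\zeta_kc_k)$, on the ray in (b) we have
\[
\npred_k(u)\le\zeta_k\|u\|-\tfrac1{12}\|u\|^3\le\tfrac43\zeta_k^{3/2}.
\]
Convexity of $\zeta\mapsto\|\bar g+\zeta e\|$ gives $\npred_k\ge(0.9-\sqrt3/4)\zeta_k^{3/2}$, so (b) holds with $\gamma_n=\frac13$. Next, $D_kN_kp_k=(-\frac17;-1;w/(7\zeta_k))$. On the ray in (c), therefore,
\[
\tpred_k(v)\le\frac{8\beta}{7}-\frac{3\mu\beta^2}{49\zeta_k^2}\le\frac{16\zeta_k^2}{3\mu}\le\zeta_k^{3/2}-\frac{\mu}{3}\zeta_k^{9/2}=\tpred_k .
\]
Steps 4 and 5 are respected because
\[
\ared_k-\pred_k\ge3\mu\big[\ln(1-\zeta_k^{1/2})+\zeta_k^{1/2}+\tfrac12\zeta_k\big]+\sqrt3\,\mu\zeta_k^{3/2}\ge0 .
\]

The second component of $\nabla f_k+A_k\lambda$ is $1$ for every $\lambda$, so \eqref{testb} never holds. For $\bar g=(3;-1;1)$, \eqref{testa} never holds either, yet $A_kg_k^+=(1;0)$. This shows the need for (C4). For $\bar g=e/100$, the reset would be inactive, \eqref{testa} always holds, and no component of $\bar g$ is zero. This shows the need for (C5).
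\end{example}

\section{Conclusion}

Under the conventions of Remark~\ref{conv}, the global convergence of ARCBIP rests on one fact: every late iterate is close to one where the normalised predicted reduction is small. That quantity always controls the gradient of the squared infeasibility, and it controls the reduced gradient when the scaled Jacobian has uniformly full rank. Both limits then follow by continuity. The argument is qualitative and gives no bound on the number of evaluations.

\appendix
\section{Proofs of lemmas}

\subsection{Proof of Lemma \ref{potential}}\label{A1}
\begin{proof}
Put $\nu_*:=\nu_0/2$. By (AS2),
\[
\phi(z_k;\nu_*)\ge f_k-\nu_*\|g_k\|+\big(\nu_*\|y_k\|-\mu m\ln\|y_k\|\big)\ge\phi_*
\]
for a constant $\phi_*$, because $t\mapsto\nu_*t-\mu m\ln t$ is bounded below. For $\nu>\nu_*$ define
\[
\psi(z;\nu):=\frac{\phi(z;\nu)-\phi_*}{\nu-\nu_*}=\|c(z)\|+\frac{\phi(z;\nu_*)-\phi_*}{\nu-\nu_*}.
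\]
At an iterate, the second form shows that $\psi\ge\|c\|$ and that $\psi$ is nonincreasing in $\nu$. The sequence $\{\nu_k\}$ is nondecreasing. So the first form and Step 4 show that $\psi_k:=\psi(z_k;\nu_k)$ satisfies
\[
\psi_{k+1}\le\psi_k-\eta_1\pred_k/\nu_k\quad(k\in\cS),\qquad\psi_{k+1}\le\psi_k\quad(k\notin\cS).
\]
Hence $\eta_1\sum_{k\in\cS}\pi_kr_k\le\psi_0$ and $\|y_k\|\le\|g_k\|+\psi_0$.

If $\{\nu_k\}$ is bounded, then $\varphi(z_k)\le\phi_*+\nu_k\psi_0$ is bounded above. So the product $\prod_iy_k^{(i)}$ is bounded away from zero. Its factors are bounded above, so each is bounded away from zero.
\end{proof}

\subsection{Proof of Lemma \ref{steps}}\label{A2}
\begin{proof}
From $\npred_k\ge0$ we get $T_k\le\|J_k\|\|u_k\|$, so $\|u_k\|\lesssim r_k$. From $\tpred_k\ge0$, the ratio $t:=\|v_k\|/r_k$ satisfies
\[
\tfrac13t^2\le\|q_k+H_ku_k\|+\tfrac12\|H_k\|r_kt\lesssim1+t,
\]
so it is bounded. As $\{y_k\}$ is bounded, $\|d_k\|\lesssim\|s_k\|\lesssim r_k$. This settles the variant without reset.

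With the reset, $y_k=\max\{y_k,-g_k\}$ and $y_{k+1}=\max\{y_k+d_y,-g_{k+1}\}$ for $k\in\cS$. Hence $\|y_{k+1}-y_k\|\le\|d_y\|+\|g_{k+1}-g_k\|\lesssim r_k$ by (AS1).
\end{proof}

\subsection{Proof of Lemma \ref{cauchy}}\label{A3}
\begin{proof}
Below, $\theta>0$ is a sufficiently small constant independent of $k$.

For \eqref{cauchyn} we may assume $c_k\ne0$. Put $\ell:=\min\{r_k,\|c_k\|\}$, $\alpha:=\theta\ell/\|c_k\|\le\theta$ and $u:=-\alpha J_k^Tc_k$. Since $\|u\|=\theta\ell b_k$ and $b_k\le\|J_k\|$, the step $u$ is feasible. Since $\alpha\|J_k\|^2\le1$,
\[
2\|c_k\|\big(\|c_k\|-\|c_k+J_ku\|\big)\ge\|c_k\|^2-\|c_k+J_ku\|^2\ge\alpha\|J_k^Tc_k\|^2=\theta\ell b_k^2\|c_k\| .
\]
Using $\sigma_k\ell^2\le1$, we obtain
\[
\npred_k(u)\ge\tfrac12\theta\ell b_k^2-\theta^3\ell b_k^3/(3\xi^3)\ge\tfrac14\theta\ell b_k^2 .
\]
Condition (b) gives \eqref{cauchyn}.

If $\{Y_k^{-1}\}$ is bounded, then so are $D_kN_k$ and $p_k$. The step $v:=\theta r_kD_kN_kp_k$ has $\|v\|\le(1-\xi)\tau$, so it is feasible. For a constant $C$ independent of $k$ and $\theta$,
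\[
\tpred_k(v)\ge\theta r_k\|p_k\|^2-C\theta^2r_k^2\|p_k\|^2-C\theta^3r_k\|p_k\|^3\ge\tfrac12\theta r_k\|p_k\|^2 .
\]
Condition (c) gives the second claim.
\end{proof}

\subsection{Proof of Lemma \ref{key}}\label{A4}
\begin{proof}
We first show that $\liminf\pi_k=0$. Suppose instead that $\pi_k\ge\varepsilon>0$ for large $k$. Then $\sum_{k\in\cS}r_k<\infty$ by Lemma~\ref{potential}, so $\{x_k\}$ converges by Lemma~\ref{steps}. Step 5 gives $r_{k+1}\le\gamma_3^{-1/2}r_k$ for $k\in\cS$, where the radii are summable, and $r_{k+1}\le\gamma_1^{-1/2}r_k$ for $k\notin\cS$. Hence $\limsup r_k\le\gamma_1^{-1/2}\limsup r_k<\infty$, and so $r_k\to0$.

The derivatives of $f$ and $g$ are continuous at $\lim x_k$, and $\|s_k\|\lesssim r_k$. Dropping the cubic term, which only lowers $\pred_k$, we find
\begin{align*}
\pred_k-\ared_k\le{}&\big[f(x_k+d_x)-f_k-\nabla f_k^Td_x\big]+\mu\sum_{i=1}^m\big[s_y^{(i)}-\ln(1+s_y^{(i)})\big]-\tfrac12s_k^TH_ks_k\\
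&+\nu_k\|g(x_k+d_x)-g_k-A_k^Td_x\|=(1+\nu_k)\,o(r_k).
\end{align*}
But $\pred_k\ge\varepsilon\nu_kr_k$ and $\nu_k\ge\nu_0>0$. So for all large $k$ we have $\ared_k\ge\eta_2\pred_k$, and hence $r_{k+1}\ge r_k$. This contradicts $r_k\to0$.

By Lemma~\ref{potential}, we can choose positive numbers $\varepsilon_k\to0$ with $\sum_{i\in\cS,\,i\ge k}\pi_ir_i\le\varepsilon_k^2$. Let $l(k)$ be the first index $l\ge k$ with $\pi_l\le\varepsilon_k$; it exists because $\liminf\pi_k=0$. Then $\pi_{l(k)}\to0$. Moreover $\pi_i>\varepsilon_k$ for $k\le i<l(k)$, so Lemma~\ref{steps} gives
\[
\|z_{l(k)}-z_k\|\lesssim\sum_{i\in\cS,\ k\le i<l(k)}r_i\le\frac1{\varepsilon_k}\sum_{i\in\cS,\ i\ge k}\pi_ir_i\le\varepsilon_k .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{penalty}}\label{A5}
\begin{proof}
Let $\gamma:=\inf_k\sigma_{\min}(J_k)$. By Theorem~\ref{feas}, $\gamma\|c_k\|\le\|J_k^Tc_k\|\to0$.

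Any $u$ in the range of $J_k^T$ with $\|c_k+J_ku\|\le\|c_k\|$ satisfies
\begin{equation}\label{short}
\gamma\|u\|\le\|J_ku\|\le2\|c_k\| .
\end{equation}
The unconstrained minimizer of the coercive objective in \eqref{normal} is such a vector. Indeed, it is no worse than $u=0$, and a component in the null space of $J_k$ would only increase the cubic term. By \eqref{short} it is feasible for large $k$, and then (a) places $u_k$ in the range of $J_k^T$. Since $\npred_k\ge0$, \eqref{short} applies to $u_k$, so $u_k\to0$. Also $b_k\ge\gamma$ when $c_k\ne0$. Lemmas~\ref{steps} and~\ref{cauchy} now give, for large $k$,
\[
\|u_k\|\lesssim\min\{r_k,\|c_k\|\}\lesssim\npred_k .
\]
Using Lemma~\ref{steps} again, for large $k$,
\begin{align*}
K_k&\le\sigma_k(\|u_k\|+\|v_k\|)^2\|u_k\|\lesssim\npred_k,\\
M_k+\tpred_k&=q_k^Tu_k+\tfrac12u_k^TH_ku_k+K_k\lesssim\npred_k .
\end{align*}
As $\tpred_k\ge0$, both quotients in \eqref{nutilde} are bounded above. Each change in Step 3 requires $\nu_{k-1}<\tilde\nu_k$ and multiplies the penalty parameter by at least $1.5$, so there are finitely many changes. Finally, $-M_k\le\pred_k$, so the last display and \eqref{predn} give $\tpred_k\lesssim\pred_k+\npred_k\lesssim\pred_k$.
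\end{proof}

\begin{thebibliography}{99}

\bibitem{BGN} Byrd, R.H., Gilbert, J.C., Nocedal, J.: A trust region method based on interior point techniques for nonlinear programming. Math. Program. \textbf{89}, 149--185 (2000)

\bibitem{CSW} Curtis, F.E., Schenk, O., W\"achter, A.: An interior-point algorithm for large-scale nonlinear optimization with inexact step computations. SIAM J. Sci. Comput. \textbf{32}, 3447--3475 (2010)

\bibitem{Fang} Fang, Y., Kim, J., Na, S., Demmel, J., Lavaei, J.: A trust-region interior-point stochastic sequential quadratic programming method. arXiv:2603.10230

\bibitem{SODIPA} Pei, Y., Lin, Y., Fu, S., Li, Z., Zhu, D.: A second-order descent interior-point algorithm for optimization with general inequality constraints. arXiv:2612.44691

\bibitem{CGT} Cartis, C., Gould, N.I.M., Toint, Ph.L.: Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results. Math. Program. \textbf{127}, 245--295 (2011)

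\bibitem{Toint} Toint, Ph.L.: Nonlinear stepsize control, trust regions and regularizations for unconstrained optimization. Optim. Methods Softw. \textbf{28}, 82--95 (2013)

\bibitem{DO} Dimou, N., O'Neill, M.J.: A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747

\bibitem{PGZ} Pei, Y., Guo, J., Zhu, D.: An adaptive cubic regularisation algorithm based on interior-point methods for optimization with general inequality constraints. arXiv:2410.21070

\bibitem{Powell} Powell, M.J.D.: Convergence properties of a class of minimization algorithms. In: Nonlinear Programming 2, pp. 1--27. Academic Press, New York (1975)

\bibitem{Thomas} Thomas, S.W.: Sequential estimation techniques for quasi-Newton algorithms. PhD thesis, Cornell University (1975)

\bibitem{Ekeland} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. \textbf{47}, 324--353 (1974)

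\end{thebibliography}

\end{document}
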